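# Minimax Regret in Online Hidden-Convex Learning via Power-Law Gradient Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning with losses that become convex after an unknown smooth change of variables. Existing dimension-free guarantees require this change of variables to be compatible with a mirror map, and without compatibility online gradient descent can have linear regret. We determine what is achievable without any compatibility condition. Let $b$ be the dimensionless curvature of the change of variables. With one gradient per round, the dimension-free minimax regret over $T$ rounds has exponent
$$\frac12+\frac1\pi\arctan\big(\Theta(b)\big).$$
Thus every smooth reparameterization admits polynomially sublinear regret, but no positive bound on the curvature suffices for $O(\sqrt T)$ regret. The upper bounds are attained by efficient methods that weight past gradients by a power of their age. The lower bound holds for randomized learners that may query the current loss any prescribed number of times.

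## 1. Introduction

For convex Lipschitz losses, online gradient descent (OGD) has regret $O(\sqrt T)$ in every dimension, using one gradient per round (Zinkevich, 2003). Many non-convex losses are convex in other coordinates: they have the form $\ell_t=h_t\circ q$, with $h_t$ convex and $q$ invertible. A learner who knows $q$ can run OGD in those coordinates. The problem of interest is the one in which $q$ is unknown.

Offline, not knowing $q$ is a minor obstacle, since every stationary point is a global minimizer. Online, it is a serious one. A gradient step is a preconditioned step in the hidden coordinates, and the preconditioner depends on the current point. By leading the learner around a loop, an adversary can collect a fixed amount of regret on every turn. This paper determines how much of that loss a gradient-based learner can avoid.

**Related work.** Building on Amid and Warmuth (2020), Ghai, Lu and Hazan (2022) proved an $O(T^{2/3})$ bound for OGD when $q$ makes it simulate mirror descent. Barakat et al. (2026) improved this to $O(\sqrt T)$ under a *Hessian compatibility* condition, which asks that the metric induced by $q$ be the Hessian of a regularizer. They also gave a smooth incompatible $q$ on which OGD has linear regret. This leaves open whether another method can dispense with compatibility, and at what rate. For a fixed stochastic objective, no such condition is needed (Fatkhullin, He and Hu, 2023).

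General non-convex methods do not answer the question. Lipschitz bandit algorithms have an exponent that tends to $1$ with the dimension (Kleinberg, Slivkins and Upfal, 2008). Perturbed-leader methods need a global non-convex optimization oracle (Agarwal, Gonen and Hazan, 2019; Suggala and Netrapalli, 2020). Smoothing the losses over time controls a stationarity measure instead of the regret (Hazan, Singh and Zhang, 2017).

Our proofs borrow several ideas:

- The comparison of a filter's phase with the slope of a nonlinearity follows absolute stability theory (Zames and Falb, 1968). It uses the contraction property of Dirichlet forms (Beurling and Deny, 1958).
- Constraints are handled by the reduction of Cutkosky and Orabona (2018).
- Learners are stacked as in online gradient boosting (Beygelzimer et al., 2015).
- The lower bound uses increments of Galerkin solutions of a non-symmetric system, which Feischl (2022) bounded from above. The system is a classical Cauchy–Toeplitz matrix (see Böttcher and Silbermann, 1999), hidden by a random rotation (see Woodworth and Srebro, 2016).

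**Our contributions.** Our results depend on $q$ through a single curvature parameter $b$, defined in Section 2.

- For $b\le 1/4$, we give a deterministic method with regret $O(T^{1/2+b})$.
- For arbitrary $b$, we give a randomized method with regret $O(T^{1-\Omega(1/(1+b))})$. Both methods are dimension-free and observe only the gradient at the point played.
- We prove that every learner has regret $\Omega(T^{1/2+\arctan(cb)/\pi})$ in high dimension, for an absolute constant $c>0$. The optimal exponent is therefore $\frac12+\Theta(b)$ for small $b$ and $1-\Theta(1/b)$ for large $b$.

## 2. Problem setup

### 2.1. The problem and standing assumptions

Let $X\subset\mathbb R^d$ be compact and convex with nonempty interior. The losses are $\ell_t=h_t\circ q$ for $t\in[T]$, where:

1. The map $q:X\to\mathbb R^d$ is continuously differentiable, and $Y=q(X)$ is convex with diameter at most $R$.
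2. With $J$ the Jacobian of $q$, for all $x,x'\in X$,
$$\|q(x)-q(x')\|\ge\mu\|x-x'\|,\qquad \|J(x)-J(x')\|\le\beta\|x-x'\|.$$
3. Each $h_t$ is convex and differentiable, and $\|\nabla\ell_t\|\le G$ on $X$.

Norms are Euclidean or operator norms. We set
$$D=\frac R\mu,\qquad \Gamma=\frac\beta\mu,\qquad b=\Gamma D=\frac{\beta R}{\mu^2}.$$
The diameter of $X$ is at most $D$. The *curvature* $b$ is unchanged when either coordinate system is rescaled. Since $\beta$ is only an upper bound, $b$ may always be increased.

The learner knows $X$, $T$ and the constants above, but not $q$ or the $h_t$. In round $t$ it plays $x_t\in X$ and observes $\nabla\ell_t(x_t)$. The losses are fixed in advance, and the regret is
$$\operatorname{Reg}(T)=\sum_{t=1}^T\ell_t(x_t)-\min_{u\in X}\sum_{t=1}^T\ell_t(u).$$

### 2.2. Motivating applications

- **Policy optimization with changing costs.** The cost of a policy in a discounted Markov decision process is linear in its occupancy measure. The map from policies to occupancy measures depends on the unknown transitions.
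- **Training through a fixed nonlinear map.** A learner may control the input of an invertible black-box map with convex range, while convex losses are applied to the output. Such a map has no reason to be Hessian compatible.

### 2.3. A moving comparator

Assumption 2 gives $\|J(x)^{-1}\|\le1/\mu$. We can therefore define the *Newton map*
$$N(x,y)=x+J(x)^{-1}\big(y-q(x)\big),\qquad x\in X,\ y\in Y.$$
By convexity of $h_t$ and the chain rule,
$$\ell_t(x)-h_t(y)\le\langle\nabla\ell_t(x),\,x-N(x,y)\rangle. \tag{1}$$

If $q$ is affine, then $N(x,q(u))=u$ and (1) is the usual linearization. In general, the comparator's apparent position $N(x,q(u))$ is an unknown $b$-Lipschitz function of the learner's own position (Lemma A.1). We therefore need a regret bound with a negative term that pays for the movement the learner itself induces in its comparator.

To handle constraints, let $\Pi_C$ denote projection onto a closed convex set $C$, and define the *corrected gradient*
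$$\operatorname{corr}_C(g;w)=g+\|g\|\,\frac{w-\Pi_Cw}{\|w-\Pi_Cw\|},$$
where the fraction is zero if $w\in C$. Its norm is at most $2\|g\|$.

## 3. The power-law gradient method

For $\alpha\in(0,1)$, let $a_j$ be the coefficients of $(1-z)^{-\alpha}=\sum_{j\ge0}a_jz^j$. Explicitly,
$$a_0=1,\qquad a_j=\frac{j-1+\alpha}{j}\,a_{j-1},$$
so $a_j$ is of order $j^{\alpha-1}$. Our first method sums past gradients with these weights.

> **Algorithm 1: Power-law gradient method**
>
> **Input.** $x_0\in X$, $\alpha\in(0,1)$, $\eta>0$.
>
> **General step.** For $t=1,\dots,T$:
> 1. Set $w_t=-\eta\sum_{s<t}a_{t-s}\,g_s$.
> 2. Play $x_t=\Pi_X(x_0+w_t)$.
> 3. Set $g_t=\operatorname{corr}_X(\nabla\ell_t(x_t);\,x_0+w_t)$.

At $\alpha=1$ all weights equal one, as in lazy gradient descent. Taking $\alpha<1$ produces a negative term in the regret, proportional to a squared fractional Sobolev norm of the learner's path. A $b$-Lipschitz map multiplies this norm by at most $b$, up to a constant offset. Hence the negative term prevails once $\cos(\pi\alpha/2)>b$.

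**Theorem 3.1 (Small curvature).** *Let $0<b\le1/4$. Algorithm 1 with $\alpha=1-2b$ and $\eta=DT^{b-1/2}/(4bG)$ satisfies*
$$\operatorname{Reg}(T)\le\frac{3GD}{b}\,T^{1/2+b}.$$

For $T\ge e^4$, replacing $b$ by $\max\{b,1/\ln T\}$ gives $O(GD\,T^{1/2+b}\ln T)$ uniformly in $b\le1/4$. The proof of Theorem 3.1 is in Appendix B.

## 4. The stacked power-law method

When $b\ge1$, no $\alpha$ satisfies $\cos(\pi\alpha/2)>b$. We instead stack $K$ learners, each of which moves the previous learner's point by at most $1/(20\Gamma)$. At that scale the curvature is small. Each level removes a fraction $\lambda$ of the previous level's regret, with $\lambda$ of order $1/b$. Earlier levels use smaller step sizes, so that their movement does not overwhelm later ones.

For $b\ge1/2$ and $T\ge2$, set
$$\alpha=\tfrac12,\qquad r=\frac1{20\Gamma},\qquad \lambda=\frac1{40b},\qquad K=\Big\lceil\frac{\log_2T}{10}\Big\rceil,$$
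$$\eta=\frac{r}{4GT^{1/4}},\qquad \eta_k=\eta\Big(\frac{1-\lambda}{4}\Big)^{K-k}.$$
Let $\nu_k=4^{-K}$ for $k<K$, and $\nu_K=1-(K-1)4^{-K}$. Write $\mathbb B_r$ for the closed ball of radius $r$ about the origin.

> **Algorithm 2: Stacked power-law method**
>
> **Input.** $x_0\in X$ and the parameters above.
>
> **General step.** For $t=1,\dots,T$:
> 1. Set $x^0_t=x_0$. For $k=1,\dots,K$, set
> $$w^k_t=-\eta_k\sum_{s<t}a_{t-s}\,g^k_s,\qquad \delta^k_t=\Pi_{\mathbb B_r}w^k_t,\qquad x^k_t=\Pi_X(x^{k-1}_t+\delta^k_t).$$
> 2. Draw $I_t\sim\nu$ and play $x_t=x^{I_t}_t$.
> 3. For $k=I_t$, set $g^k_t=\tilde g^k_t/\nu_k$, where
> $$\tilde g^k_t=\operatorname{corr}_{\mathbb B_r}\Big(\operatorname{corr}_X\big(\nabla\ell_t(x^k_t);\,x^{k-1}_t+\delta^k_t\big);\,w^k_t\Big).$$
> 4. For $k\ne I_t$, set $g^k_t=0$.

Round $t$ uses one gradient, $O(\log T)$ projections and $O(d(t+\log T))$ further arithmetic operations.

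**Theorem 4.1 (Arbitrary curvature).** *For $b\ge1/2$ and $T\ge2$, Algorithm 2 satisfies*
$$\mathbb E[\operatorname{Reg}(T)]\le 7\,GD\,T^{1-1/(300b)}.$$

Since $b$ can be increased to $1/2$, this covers every instance of Section 2.1. The proof is in Appendix C.

## 5. Optimality of the rates

### 5.1. Lower bound

We now allow stronger feedback. After playing $x_t$, a *$Q$-query learner* observes the value and gradient of $\ell_t$ at $x_t$ and at $Q\ge0$ further points of $X$, chosen adaptively. It then proceeds to round $t+1$. Its memory, computation and randomization are unrestricted.

**Theorem 5.1 (Lower bound).** *There are absolute constants $c,C>0$ such that the following holds. Let $b>0$, $T\ge1$, $Q\ge0$ and*
$$d\ge C(1+b)^{12}\,T^2\ln\big(8T(Q+1)\big).$$
*There are a Euclidean ball $X\subset\mathbb R^d$ and constants $G,\mu,\beta,R$ with $\beta R/\mu^2=b$ such that every $Q$-query learner has, on some instance with these constants,*
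$$\mathbb E[\operatorname{Reg}(T)]\ge\frac{c\,GD}{(1+b)^3}\;T^{\frac12+\frac1\pi\arctan(cb)}.$$
*The map $q$ can be taken to be a $C^\infty$ diffeomorphism of $X$ that equals the identity near the boundary.*

In the construction, the learner sees a loss that is essentially the distance to a target $c_t$. Each target has a component of order $t^\gamma/\sqrt T$ in a fresh random direction, where $\gamma=\arctan(\Theta(b))/\pi$. The curvature of $q$ makes these observations consistent with a single point at which all the losses are nearly zero. The proof is in Appendix D.

### 5.2. Implications for the minimax exponent

Let $\mathcal R_T(b)$ be the supremum, over all $d$, $X$ and constants with curvature $b$, of the minimax expected regret divided by $GD$.

**Corollary 5.1.** *For every $b>0$,*
$$\frac12+\frac{\arctan(cb)}\pi\le\liminf_{T\to\infty}\frac{\ln\mathcal R_T(b)}{\ln T}\le\limsup_{T\to\infty}\frac{\ln\mathcal R_T(b)}{\ln T}\le\frac12+\frac{\arctan(200b)}\pi .$$

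In particular, the exponent lies strictly between $1/2$ and $1$ for every $b>0$. No exponent below $1$ is valid for all smooth reparameterizations, even with a prefactor that depends arbitrarily on $G,\mu,\beta,R$.

## 6. Conclusions and future work

Compatibility with a mirror map is unnecessary for sublinear regret on hidden-convex losses. Dropping it changes the optimal exponent, which we have determined up to the constant inside the arctangent.

The exact constant remains open. Our lower bound is high-dimensional and concerns feedback on the current loss, so it does not address dimension-dependent rates or learners that can query earlier losses again. We also do not know whether randomization is necessary for large $b$ when only one gradient is observed per round.

## Appendix A. Fundamental properties

Assumption 2 gives, for all $x,p\in X$,
$$\big\|J(x)^{-1}\big(q(p)-q(x)\big)-(p-x)\big\|\le\tfrac\Gamma2\|p-x\|^2. \tag{2}$$

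**Lemma A.1 (Newton map).** *Let $y\in Y$.*

*(a) If $x=\Pi_Xw$, then $\langle w-x,\,N(x,y)-x\rangle\le0$.*

*(b) We have $\|N(x,y)-x\|\le D$, and $N(\cdot,y)$ is $b$-Lipschitz on $X$.*

*(c) Let $0<r\le1/\Gamma$ and $E(p,x)=N(x,q(p))-p$. On the convex set $\{(p,x)\in X^2:\|x-p\|\le r\}$, we have $\|E\|\le\Gamma r^2/2$ and*
$$\|E(p',x')-E(p,x)\|\le\Gamma r\|p'-p\|+\tfrac32\Gamma r\|x'-x\|.$$

*Proof.* (a) For $s\in(0,1]$, the point $x_s=q^{-1}((1-s)q(x)+sy)$ lies in $X$ and satisfies $\|x_s-x\|\le sD$. By (2), $(x_s-x)/s\to N(x,y)-x$ as $s\to0$. The claim follows from $\langle w-x,x_s-x\rangle\le0$.

(b) The first bound is immediate. For the second, use the identity
$$N(x',y)-N(x,y)=J(x')^{-1}\big(J(x)-J(x')\big)\big(N(x,y)-x\big)+\Big[x'-x-J(x')^{-1}\big(q(x')-q(x)\big)\Big].$$
Together with (2), it gives
$$\|N(x',y)-N(x,y)\|\le\Gamma\|N(x,y)-x\|\,\|x'-x\|+\tfrac\Gamma2\|x'-x\|^2. \tag{3}$$
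Apply (3) along increasingly fine subdivisions of $[x,x']$. The quadratic terms vanish in the limit, leaving the Lipschitz constant $\Gamma D=b$.

(c) The bound on $\|E\|$ is (2), and it implies $\|N(x,q(p))-x\|\le3r/2$. By (3), the local Lipschitz constant of $E$ in $x$ is at most $3\Gamma r/2$. The derivative of $E$ in $p$ is $J(x)^{-1}(J(p)-J(x))$, which has norm at most $\Gamma r$. Subdividing the segment from $(p,x)$ to $(p',x')$ completes the proof. ∎

**Lemma A.2 (Corrected gradients).** *If $x=\Pi_Cw$ and $\langle w-x,z-x\rangle\le0$, then*
$$\langle g,x-z\rangle\le\langle\operatorname{corr}_C(g;w),\,w-z\rangle .$$

*Proof.* Suppose $w\ne x$, and let $n=(w-x)/\|w-x\|$. The right side minus the left side equals
$$\langle g+\|g\|n,\,w-x\rangle+\|g\|\langle n,x-z\rangle,$$
and both terms are nonnegative. ∎

A *path* is a sequence $y=(y_t)_{t\in\mathbb Z}$ in $\mathbb R^d$ that vanishes outside $[T]$. Write $\hat y(\theta)=\sum_ty_te^{it\theta}$, and define
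$$\|y\|_\alpha^2=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{i\theta}|^\alpha\,\|\hat y(\theta)\|^2\,d\theta,\qquad H_\alpha^2=\frac{\pi\,T^{1-\alpha}}{1-\alpha}.$$

**Lemma A.3 (Lipschitz images of paths).** *Suppose $V:(\mathbb R^d)^k\to\mathbb R^d$ is $L_i$-Lipschitz in its $i$-th argument. Given paths $w^1,\dots,w^k$, let $v$ be the path with $v_t=V(w^1_t,\dots,w^k_t)$ for $t\in[T]$. Then*
$$\|v\|_\alpha\le H_\alpha\|V(0)\|+\sum_{i=1}^kL_i\|w^i\|_\alpha .$$

*Proof.* By the binomial series, $(1-z)^{\alpha/2}=\sum_{m\ge1}p_m(1-z^m)$ on $[-1,1]$, with $p_m\ge0$. Each $\cos^m\theta$ is a convex combination of the functions $\cos j\theta$. Therefore
$$|1-e^{i\theta}|^\alpha=2^{\alpha/2}(1-\cos\theta)^{\alpha/2}=\sum_{j\ge1}\omega_j|1-e^{ij\theta}|^2$$
for some $\omega_j\ge0$. Parseval's identity yields
$$\|y\|_\alpha^2=\sum_{j\ge1}\omega_j\sum_{t\in\mathbb Z}\|y_{t+j}-y_t\|^2. \tag{4}$$

The path $v-V(0)\mathbf 1_{[T]}$ equals $V(w^1_t,\dots,w^k_t)-V(0)$ at every $t\in\mathbb Z$. By (4) and Minkowski's inequality, its norm is at most $\sum_iL_i\|w^i\|_\alpha$. Finally,
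$$\|\mathbf 1_{[T]}\|_\alpha^2\le\frac1\pi\int_0^\infty\theta^\alpha\min\Big\{T^2,\frac{\pi^2}{\theta^2}\Big\}d\theta=\frac{2\pi^\alpha\,T^{1-\alpha}}{1-\alpha^2}\le H_\alpha^2,$$
where we used $2\pi^\alpha\le\pi(1+\alpha)$ on $[0,1]$. ∎

**Lemma A.4 (Phase inequality).** *Given $g_1,\dots,g_T$, let $\bar w$ be the path with $\bar w_t=-\eta\sum_{s\le t}a_{t-s}g_s$ for $t\in[T]$. For every path $v$,*
$$\eta\sum_{t=1}^T\langle g_t,\bar w_t-v_t\rangle\le\|\bar w\|_\alpha\|v\|_\alpha-\cos\Big(\frac{\pi\alpha}2\Big)\|\bar w\|_\alpha^2 .$$

*Proof.* Write $(1-z)^\alpha=\sum_jd_jz^j$; the coefficients are absolutely summable. Inverting the convolution gives $-\eta g_t=\sum_{s\le t}d_{t-s}\bar w_s$ for $t\in[T]$. Hence, for every path $y$,
$$-\eta\sum_t\langle g_t,y_t\rangle=\frac1{2\pi}\int_{-\pi}^\pi(1-e^{i\theta})^\alpha\,\big\langle\hat{\bar w}(\theta),\hat y(\theta)\big\rangle\,d\theta,$$
where the Hermitian product is linear in its first argument.

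For $y=v$, Cauchy–Schwarz bounds the right side by $\|\bar w\|_\alpha\|v\|_\alpha$. Since $1-e^{i\theta}$ has nonnegative real part, its $\alpha$-th power has argument in $[-\pi\alpha/2,\pi\alpha/2]$. So for $y=\bar w$, the right side is at least $\cos(\pi\alpha/2)\|\bar w\|_\alpha^2$. Subtracting proves the claim. ∎

## Appendix B. Proofs of Section 3

*Proof of Theorem 3.1.* Fix $u\in X$, and let
$$V(w)=N\big(\Pi_X(x_0+w),\,q(u)\big)-x_0 .$$
By Lemma A.1(b), $V$ is $b$-Lipschitz and $\|V(0)\|\le D$. Set $\bar w_t=w_t-\eta g_t$, which is the path of Lemma A.4. By (1) and Lemmas A.1(a) and A.2,
$$\ell_t(x_t)-\ell_t(u)\le\langle g_t,w_t-V(w_t)\rangle\le\langle g_t,\bar w_t-V(\bar w_t)\rangle+(1+b)\eta\|g_t\|^2 .$$

We have $\|g_t\|\le2G$ and $\cos(\pi\alpha/2)=\sin(\pi b)\ge2b$. Summing over $t$ and applying Lemmas A.4 and A.3 gives
$$\operatorname{Reg}(T)\le5\eta G^2T+\frac{DH_\alpha\|\bar w\|_\alpha-b\|\bar w\|_\alpha^2}\eta\le5\eta G^2T+\frac{D^2H_\alpha^2}{4b\eta}.$$
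Since $H_\alpha^2=\pi T^{2b}/(2b)$, the right side equals $(\frac54+\frac\pi2)\,GD\,T^{1/2+b}/b$. ∎

## Appendix C. Proofs of Section 4

Let $u$ minimize the total loss. Set
$$\mathcal G_k=\sum_{t=1}^T\big(\ell_t(x^k_t)-\ell_t(u)\big),\qquad \bar w^k_t=w^k_t-\eta_kg^k_t,\qquad S_k=\|\bar w^k\|_{1/2},\qquad H=H_{1/2}.$$

**Lemma C.1 (Progress of one level).** *For every $k\in[K]$,*
$$\mathbb E\big[\mathcal G_k-(1-\lambda)\mathcal G_{k-1}\big]\le18\cdot4^K\eta_kG^2T+\frac1{\eta_k}\,\mathbb E\Big[rHS_k+0.2\sum_{i<k}S_iS_k-0.6\,S_k^2\Big].$$

*Proof.* **The comparator.** Step 1 of Algorithm 2 expresses $p=x^{k-1}$ and $x=x^k$ as time-independent functions of $(w^1,\dots,w^k)$. Both are $1$-Lipschitz in each argument, $p$ does not depend on $w^k$, and $\|x-p\|\le r$. Define
$$y=(1-\lambda)q(p)+\lambda q(u)\in Y,\qquad V_k(w^1,\dots,w^k)=N(x,y)-p .$$
Since $N$ is affine in its second argument,
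$$V_k=(1-\lambda)E(p,x)+\lambda\big(N(x,q(u))-p\big).$$

Note that $\Gamma r=1/20$, $\lambda D=r/2$ and $\lambda\le1/20$. Lemma A.1(b,c) gives
$$\|V_k\|\le\frac r{40}+\lambda(D+r)\le r .$$
The same lemma bounds the Lipschitz constant of this expression by $\frac32\Gamma r+\lambda b=0.1$ in $x$, and by $\Gamma r+\lambda\le0.1$ in $p$. Thus $V_k$ is $0.1$-Lipschitz in $w^k$ and $0.2$-Lipschitz in each earlier argument.

**Linearization.** Let $y_t$ and $v_t$ be the values of $y$ and $V_k$ at $(w^1_t,\dots,w^k_t)$. Define $\tilde g^k_t$ by the formula in step 3, whether or not $k=I_t$. Then
$$\begin{aligned}
\ell_t(x^k_t)-(1-\lambda)\ell_t(x^{k-1}_t)-\lambda\ell_t(u)&\le\ell_t(x^k_t)-h_t(y_t)\\
&\le\big\langle\operatorname{corr}_X(\nabla\ell_t(x^k_t);\,x^{k-1}_t+\delta^k_t),\ \delta^k_t-v_t\big\rangle\\
&\le\langle\tilde g^k_t,\,w^k_t-v_t\rangle .
\end{aligned}$$
The first inequality is convexity of $h_t$. The second uses (1) with Lemmas A.1(a) and A.2. The third uses Lemma A.2 and $v_t\in\mathbb B_r$.

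Conditionally on $I_1,\dots,I_{t-1}$, the vector $w^k_t-v_t$ is fixed and $g^k_t$ has mean $\tilde g^k_t$. Therefore
$$\mathbb E\big[\mathcal G_k-(1-\lambda)\mathcal G_{k-1}\big]\le\mathbb E\sum_t\langle g^k_t,w^k_t-v_t\rangle .$$

**The negative term.** Let $\bar v_t=V_k(\bar w^1_t,\dots,\bar w^k_t)$. If $g^k_t\ne0$, then $\bar w^i_t=w^i_t$ for all $i\ne k$. Hence
$$\langle g^k_t,w^k_t-v_t\rangle\le\langle g^k_t,\bar w^k_t-\bar v_t\rangle+1.1\,\eta_k\|g^k_t\|^2 .$$
Since $\|\tilde g^k_t\|\le4G$ and $\nu_k\ge4^{-K}$, we have $\mathbb E\|g^k_t\|^2\le16\cdot4^KG^2$. Lemma A.3 gives
$$\|\bar v\|_{1/2}\le rH+0.2\sum_{i<k}S_i+0.1\,S_k .$$
The claim follows from Lemma A.4, because $\cos(\pi/4)-0.1\ge0.6$. ∎

*Proof of Theorem 4.1.* Multiply the inequality of Lemma C.1 by $(1-\lambda)^{K-k}$ and sum over $k$. The left side telescopes, and $\mathcal G_0\le GDT$.

Put $z_k=2^{K-k}S_k$. Since $(1-\lambda)^{K-k}/\eta_k=4^{K-k}/\eta$ and $\sum_k\eta_k\le4\eta/3$, we obtain
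$$\mathbb E\,\mathcal G_K\le(1-\lambda)^KGDT+24\cdot4^K\eta G^2T+\frac1\eta\,\mathbb E\Big[\sum_k\big(2^{K-k}rHz_k-0.6z_k^2\big)+0.2\sum_{i<k}2^{i-k}z_iz_k\Big].$$
Applying Cauchy–Schwarz for each value of $k-i$ gives $\sum_{i<k}2^{i-k}z_iz_k\le\sum_kz_k^2$. The bracket is therefore at most
$$\sum_k\big(2^{K-k}rHz_k-0.4z_k^2\big)\le\frac{4^Kr^2H^2}{4.8}.$$

Now use $H^2=2\pi\sqrt T$, $4^K\le4T^{1/5}$, $r\le D/10$, and $(1-\lambda)^K\le e^{-K/(40b)}\le T^{-1/(300b)}$. This gives
$$\mathbb E\,\mathcal G_K\le GD\,T^{1-1/(300b)}+12\cdot4^KGr\,T^{3/4}\le GD\big(T^{1-1/(300b)}+5\,T^{0.95}\big).$$
Rounds with $I_t\ne K$ add at most $K4^{-K}GDT\le2^{-K}GDT\le GD\,T^{0.9}$ in expectation. Since $1/(300b)\le0.05$, the theorem follows. ∎

## Appendix D. Proofs of Section 5

Fix $\kappa>0$, which will be proportional to $b$, and let $\gamma=\arctan(\kappa)/\pi\in(0,1/2)$. Let $e_0,e_1,\dots,e_T$ be a uniformly random orthonormal frame in $\mathbb R^d$.

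### D.1. The targets

On $\operatorname{span}(e_1,\dots,e_T)$, define a linear map $M$ by the matrix
$$M_{jk}=\frac{\kappa}{\pi\,(k-j+\gamma)} .$$
Let $M$ be the identity on the orthogonal complement, and put $f=T^{-1/2}\sum_{j=1}^Te_j$.

**Lemma D.1.** *We have $\langle x,Mx\rangle\ge\|x\|^2$ for all $x$, and $\|M-I\|\le\kappa$. For each $t\in[T]$ there is $c_t\in\operatorname{span}(e_1,\dots,e_t)$, with deterministic coefficients, such that*
$$n_t:=f-Mc_t\in\operatorname{span}(e_{t+1},\dots,e_T),\qquad\|c_t\|\le1,\qquad\langle c_t,e_t\rangle\ge\frac{t^\gamma}{(1+\kappa)\sqrt T}.$$

*Proof.* Direct integration gives
$$M_{jk}=\frac{(-1)^{k-j}}{2\pi}\int_{-\pi}^\pi e^{i(k-j)\theta}\,\frac{e^{i\gamma\theta}}{\cos\pi\gamma}\,d\theta .$$
On $[-\pi,\pi]$, the function $e^{i\gamma\theta}/\cos\pi\gamma$ has real part at least $1$ and lies within distance $\tan\pi\gamma=\kappa$ of $1$. Parseval's identity gives the two bounds on $M$.

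Define $\xi_1,\dots,\xi_t$ by the partial fraction expansion
$$\prod_{j=1}^t\frac{z-j}{z-j-\gamma}=1+\sum_{k=1}^t\frac{\xi_k}{z-k-\gamma}.$$
Setting $z=j$ shows that $\sum_k\xi_k/(k-j+\gamma)=1$ for every $j\le t$. Thus the vector
$$c_t=\frac{\pi}{\kappa\sqrt T}\sum_{k=1}^t\xi_ke_k$$
has the required residual $n_t$. It follows that $\|c_t\|^2\le\langle c_t,Mc_t\rangle=\langle c_t,f\rangle\le\|c_t\|$.

The residue at $z=t+\gamma$ is
$$\xi_t=\gamma\prod_{k=1}^{t-1}\Big(1+\frac\gamma k\Big)\ge\gamma\prod_{k=1}^{t-1}\Big(1+\frac1k\Big)^\gamma=\gamma\,t^\gamma .$$
Finally, $\pi\gamma/\kappa=\arctan(\kappa)/\kappa\ge1/(1+\kappa)$. ∎

### D.2. The reparameterization

Let $\chi:\mathbb R^d\to[0,1]$ be a smooth radial function with a fixed profile, equal to $1$ for $\|y\|\le7$ and to $0$ for $\|y\|\ge8$. Put
$$v(y)=\chi(y)\,(I-M)y .$$
There is an absolute constant $C_0\ge1$ such that the maps $v$ and $y\mapsto\langle e_0,y\rangle v(y)$, together with their first two derivatives, are bounded in norm by $C_0\kappa$. Define
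$$B=100\,C_0(1+\kappa),\qquad X=\mathbb B_{2B},\qquad u=f+Be_0,\qquad\psi(y)=y+\frac{\langle e_0,y\rangle}B\,v(y).$$

Both $\|\psi'-I\|$ and $\|\psi''\|$ are at most $C_0\kappa/B\le0.01$. So $\psi$ is a diffeomorphism of $\mathbb R^d$. It is the identity outside $\mathbb B_8$, so it preserves $\mathbb B_8$ and $X$, and it fixes $u$.

Let $q=\psi^{-1}$. Since $\|q''\|\le\|q'\|^3\|\psi''\|$, Assumptions 1 and 2 hold with
$$\mu=\tfrac12,\qquad\beta=2C_0\kappa/B,\qquad R=4B .$$
Thus $D=8B$ and the curvature is $32C_0\kappa$. We take $\kappa=b/(32C_0)$.

### D.3. The losses

Set
$$\sigma=\frac1{40(1+\kappa)\sqrt T},\qquad\tau=\frac{\sigma^2}{12B^2},\qquad A=\frac{13B^2}\sigma,$$
and define, on $\mathbb R^d$,
$$F(z)=\sqrt{\sigma^2+\|z\|^2}+\|z\|^2,\qquad\varphi_t(y)=F\big(\psi(y)-c_t\big),\qquad P(y)=A\|y-u\|^2+3\sigma .$$

We have $\nabla^2F\succeq2I$ and $\|\nabla F(z)\|\le1+2\|z\|$. Wherever $\psi''\ne0$, we have $\|\psi(y)-c_t\|\le9$. Consequently
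$$\nabla^2\varphi_t\succeq\big(2\cdot0.99^2-19\cdot0.01\big)I\succ0 .$$
The Hessian of $\varphi_t$ is also bounded.

Let $h_t$ be the largest convex function below $\min\{\varphi_t,P\}$. Its conjugate is $\max\{\varphi_t^*,P^*\}$. This is a maximum of strongly convex functions, so $h_t$ is differentiable.

Since $0\le h_t\le\varphi_t\le10B^2$ on $\mathbb B_{3B}$, convexity gives $\|\nabla h_t\|\le10B$ on $X$. Hence $\ell_t=h_t\circ q$ satisfies Assumption 3 with $G=11B$, and
$$\ell_t\ge0,\qquad\ell_t(u)\le P(u)=3\sigma. \tag{5}$$

The next lemma shows that typical queries reveal only the target.

**Lemma D.2.** *If $x\in X$ satisfies $|\langle e_0,x\rangle|\le\tau$ and $\langle n_t,x\rangle\le\tau$, then $\ell_t(x)=F(x-c_t)$ and $\nabla\ell_t(x)=\nabla F(x-c_t)$.*

*Proof.* Let $y=q(x)$. It suffices to show that the tangent plane of $\varphi_t$ at $y$ lies below $P$. In that case $h_t$ lies between this plane and $\varphi_t$, so it has the same value and gradient as $\varphi_t$ at $y$. Minimizing $P$ minus the plane, the required condition is
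$$\varphi_t(y)+\langle\nabla\varphi_t(y),u-y\rangle+\frac{\|\nabla\varphi_t(y)\|^2}{4A}\le3\sigma. \tag{6}$$
The last term on the left is at most $\sigma$, because $\|\nabla\varphi_t(y)\|\le7B$.

Since $v(y)\perp e_0$, the number $\zeta=\langle e_0,y\rangle$ equals $\langle e_0,x\rangle$. So $|\zeta|\le\tau$, and $x-y=\zeta v(y)/B$ has norm at most $\tau/100$. Using $\langle e_0,u\rangle=B$, we compute
$$\psi'(y)(u-y)=u-x+v(y)+\frac\zeta B\,v'(y)(u-y).$$
As $\|u-y\|\le4B$, this vector is within distance $C_0\kappa(\tau/100+4\tau)\le\tau B$ of
$$u-x+v(x)=Be_0+\chi(x)(f-Mx)+(1-\chi(x))(f-x).$$

Write $z=x-c_t$ and $\rho=\|z\|\le3B$. By the hypotheses and Lemma D.1,
$$\begin{aligned}
\langle z,Be_0\rangle&\le\tau B,\\
\langle z,f-Mx\rangle&=\langle x,n_t\rangle-\langle z,Mz\rangle\le\tau-\rho^2,\\
\langle z,f-x\rangle&=\langle z,f-c_t\rangle-\rho^2\le2\rho-\rho^2 .
\end{aligned}$$
If $\chi(x)<1$, then $\rho\ge6$. Combining these estimates gives
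$$\langle z,\psi'(y)(u-y)\rangle\le-\rho^2+2\rho\,\mathbf 1\{\rho\ge6\}+4\tau B^2 .$$

Now $\nabla F(z)=mz$ with $m=(\sigma^2+\rho^2)^{-1/2}+2$. This number satisfies
$$m\le3/\sigma,\qquad m\rho\le1+2\rho,\qquad F(z)-m\rho^2\le\sigma-\rho^2 .$$
Therefore
$$\varphi_t(y)+\langle\nabla\varphi_t(y),u-y\rangle\le\sigma-\rho^2+(2+4\rho)\mathbf 1\{\rho\ge6\}+\frac{12\tau B^2}\sigma\le2\sigma,$$
which proves (6). ∎

### D.4. The regret

*Proof of Theorem 5.1.* Consider an *ideal run* of the learner, in which every query of round $t$ is answered using the function $F(\cdot-c_t)$. Given the learner's random seed, $x_t$ then depends only on $e_1,\dots,e_{t-1}$. Likewise, the queries of round $t$ depend only on $e_1,\dots,e_t$.

Let $\mathcal E$ be the event that, in the ideal run, both of the following hold for every $t$:

- $\langle e_t,x_t\rangle\le\tau$;
- all $Q+1$ points queried in round $t$ satisfy the hypotheses of Lemma D.2.

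Conditionally on $e_1,\dots,e_t$, any fixed unit combination of the remaining frame vectors is uniform on a sphere in dimension at least $d-T$. For $\omega$ uniform on the unit sphere of $\mathbb R^m$, we have $\mathbb P(\omega_1>\varepsilon)\le e^{-m\varepsilon^2/2}$ (Ball, 1997). Queries have norm at most $2B$, and $\|n_t\|\le2+\kappa\le B$. A union bound gives
$$\mathbb P(\mathcal E^c)\le4T(Q+1)\exp\Big(-\frac{(d-T)\tau^2}{8B^4}\Big).$$
Since $B^4/\tau^2=O((1+b)^{12}T^2)$, the assumption on $d$ makes this at most $1/2$.

On $\mathcal E$, Lemma D.2 and induction over the queries show that the actual run equals the ideal run. In that case
$$\ell_t(x_t)\ge\|x_t-c_t\|\ge\langle c_t,e_t\rangle-\tau .$$
Using (5), Lemma D.1 and $\sum_{t\le T}t^\gamma\ge\frac23T^{1+\gamma}$, we obtain
$$\mathbb E[\operatorname{Reg}(T)]\ge\frac{T^{1/2+\gamma}}{3(1+\kappa)}-(\tau+3\sigma)T\ge\frac{T^{1/2+\gamma}}{4(1+\kappa)} .$$
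This expectation includes the random frame, so the bound also holds for some fixed frame. Since $GD=88B^2$ and $\kappa=b/(32C_0)$, the theorem follows. ∎

*Proof of Corollary 5.1.* The lower bound is Theorem 5.1.

For $b\le1/4$, we have $\tan(\pi b)\le4b$. Theorem 3.1 therefore gives an exponent of at most $\frac12+\frac1\pi\arctan(4b)$.

For $b>1/4$, apply Theorem 4.1 with curvature $\max\{b,1/2\}\le2b$. The resulting exponent is at most
$$1-\frac1{600b}\le1-\frac1{200\pi b}\le\frac12+\frac{\arctan(200b)}\pi. \qquad ∎$$

## References

- N. Agarwal, A. Gonen and E. Hazan. Learning in non-convex games with an optimization oracle. *COLT*, 2019.
- E. Amid and M. K. Warmuth. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.
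- A. Beurling and J. Deny. Espaces de Dirichlet I: le cas élémentaire. *Acta Mathematica*, 1958.
- A. Beygelzimer, E. Hazan, S. Kale and H. Luo. Online gradient boosting. *NeurIPS*, 2015.
- A. Böttcher and B. Silbermann. *Introduction to Large Truncated Toeplitz Matrices*. Springer, 1999.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- I. Fatkhullin, N. He and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2023.
- M. Feischl. Inf-sup stability implies quasi-orthogonality. *Mathematics of Computation*, 2022.
- U. Ghai, Z. Lu and E. Hazan. Non-convex online learning via algorithmic equivalence. *NeurIPS*, 2022.
- E. Hazan, K. Singh and C. Zhang. Efficient regret minimization in non-convex games. *ICML*, 2017.
- R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.
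- A. S. Suggala and P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. *ALT*, 2020.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 1968.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
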